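\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Linear Codes for List Decoding of Insertion/Deletion Errors: Optimal Rate at Fixed Radius and Optimal List Size over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the rate of linear codes that are list decodable from insertion and deletion (insdel) errors, and match the bounds in two regimes. For any fixed number $t\ge1$ of insdel errors, any fixed list size $L$ and any finite field, the best rate tends to $\frac{m}{m+1}$ as the length $n$ grows, where $m$ is the least integer with $\binom m0+\dots+\binom mt>L$. A deterministic polynomial-time construction attains this limit. For $t\ge2$ and $L\ge3$ it lies below the rate $\frac{L}{L+1}$ allowed by the generalized half-Singleton bound of Verma, Hollanti and Tajeddine. We then allow $\gamma n$ insertions and $\delta n$ deletions, for any $\gamma\ge0$ and $0\le\delta<1$ that are not both zero. Over sufficiently large fields, of size independent of $n$, the least list size of long linear codes of rate $1-\delta-\eps$ is $\Theta_{\gamma,\delta}(e^{\theta/\eps})$. Here $\theta=(1-\delta)\lambda(2+\frac{\gamma}{1-\delta})$, and $\lambda$ interpolates the natural logarithm linearly between integers. The codes in this second regime are random.
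\end{abstract}

\section{Introduction}
A storage medium that loses symbols or acquires spurious ones leaves its reader unsure of where each remaining symbol belongs. Such insertion/deletion (\emph{insdel}) errors arise in DNA-based storage \cite{goldman}, and codes against them have been studied since Levenshtein \cite{levenshtein}; see \cite{survey} for a survey. In the Hamming metric, linear codes meet the Singleton bound over large fields. For insdel errors, linearity has a cost. This paper measures that cost when the decoder may output a list.

\subsection{Unique decoding of insdel errors}
Non-linear codes over large alphabets correct a $\delta$ fraction of insdel errors at rates close to $1-\delta$ \cite{sync}. A linear code that corrects even one deletion has rate at most $1/2$, as shown by Abdel-Ghaffar, Ferreira and Cheng \cite{afc}. Cheng, Guruswami, Haeupler and Li \cite{cghl} extended this to the \emph{half-Singleton bound} $\frac{1-\delta}{2}+o(1)$. Reed--Solomon codes attain that bound over large fields \cite{cst} and approach it over fields of linear size \cite{cglz}. Algebraic geometry codes approach it over fields of constant size \cite{ag}.

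\subsection{List decoding of insdel errors}
Johnson-type bounds for insdel errors appear in \cite{wz,hy}, and capacity results for binary codes in \cite{cdr}. Haeupler, Shahrasbi and Sudan \cite{hss} showed that over large alphabets, rates close to $1-\delta$ are compatible with a $\delta$ fraction of deletions and any constant fraction $\gamma$ of insertions.

For linear codes, Liu, Tjuawinata and Xing \cite{ltx} analyzed the random ensemble. At distance $\eps$ from their rate bound they obtain lists of size $\exp(O(1/\eps))$, with an unspecified constant in the exponent. Li, Gabrys and Farnoud \cite{lgf} constructed binary linear codes of rate approaching one, with lists that may grow with the length. Li \cite{li} obtained bounded lists for Reed--Solomon codes of fixed dimension $k$ when $k+1$ symbols survive.

The work closest to ours is that of Verma, Hollanti and Tajeddine \cite{vht}. Their \emph{generalized half-Singleton bound} states that if an $[n,k]$ code over $\F_q$, $q\ge3$, is list decodable from $t$ insdel errors with list size $L$, where $1\le t\le n-k$, then
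\begin{equation}\label{eq:vht}
k\le \frac{L}{L+1}(n-t+1).
\end{equation}
They attain \eqref{eq:vht} for $t=1$ with codes of length $2L+2$, and ask for codes attaining it in general.

Much more is known for the related problem of list recovery. There, linear codes at distance $\eps$ from capacity need lists exponential in $1/\eps$ \cite{cz,ls}, and upper bounds of this form follow from entropic Brascamp--Lieb inequalities \cite{bcdz}. Insdel decoding reduces to list recovery \cite{bcwy}, but for a constant fraction of errors the input lists then grow with $n$. The upper bounds for list recovery therefore do not give constant lists here.

\textbf{Our contributions.} We first replace \eqref{eq:vht} by a bound in which the leading coefficient depends on both $t$ and $L$. Let $m$ be the least integer with $\sum_{i\le t}\binom mi>L$. For every finite field and all $1\le t\le n$, we prove that
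\begin{equation}\label{eq:new}
k<\frac{m}{m+1}\bigl(n-t+\min\{t,m\}+1\bigr)
\end{equation}
(Corollary~\ref{cor:bound}). If $t\ge2$ and $L\ge3$ then $m<L$, so no code attains \eqref{eq:vht} once $n-t$ is large. For fixed $t$ and $L$ we construct codes within $O(\log n)$ of \eqref{eq:new} over every finite field (Theorem~\ref{thm:fixed}). This determines the optimal asymptotic rate for every pair $(t,L)$. We do the same for deletions alone and for insertions alone, where the answer is in general different.

We then consider $\gamma n$ insertions together with $\delta n$ deletions, where $\gamma$ may exceed one. Over sufficiently large fields, we determine the least list size at rate $1-\delta-\eps$ up to a factor independent of $\eps$ (Theorems~\ref{thm:lower} and~\ref{thm:random}). Equivalently, the optimal rate is
\[
1-\delta-\frac{\theta}{\ln L+O_{\gamma,\delta}(1)}\qquad(L\to\infty),
\]
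with the constant $\theta$ of Definition~\ref{def:theta}. In comparison, \eqref{eq:vht} forces a gap of only $\frac{1-\delta}{L+1}$. For example, with $n$ insertions and no deletions, the optimal list size at rate $1-\eps$ is $\Theta(3^{1/\eps})$.

Several ideas come from earlier work. Lemma~\ref{lem:cube} adapts the nested solution spaces of \cite{vht}. Forming a large list from codewords with essentially disjoint supports is the method of \cite{ls}; see also \cite{cz}. Our entropy argument is inspired by \cite{bcdz}, and our random coding step follows the subspace-by-subspace first moment method of \cite{lms}. The main additional tool is Lemma~\ref{lem:core}, which bounds a list when all coordinates share a single set of received symbols.

\section{Notation and preliminaries}
We write $[n]=\{1,\dots,n\}$. An $[n,k]$ code is a $k$-dimensional subspace of $\F_q^n$. For a set $X$ of vectors, $\rk X$ is the dimension of its span, and its \emph{affine dimension} is the dimension of the span of its differences. The edit distance of two words is the least number of insertions and deletions that turn one into the other.

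\begin{definition}
A code of length $n$ is \emph{$(t/n,L)$-list decodable} if every word is within edit distance $t$ of at most $L$ codewords. It is \emph{$(a,b;L)$-list decodable} if every word can be obtained from at most $L$ codewords by at most $a$ insertions and at most $b$ deletions.
\end{definition}

An \emph{alignment} is a strictly increasing partial map $\pi$ from $[n]$ to $[N]$. It \emph{aligns} $c\in\F_q^n$ with $y\in\F_q^N$ if $c_j=y_{\pi(j)}$ on its domain. Positions outside its domain and range are \emph{unmatched}; they correspond to deletions and insertions respectively. An alignment is determined by its unmatched positions.

The following quantities govern the two regimes.

\begin{definition}\label{def:m}
For integers $d,t\ge0$ let
\[
\Phi(d,t)=\sum_{i=0}^{t}\binom di,\qquad
\Pi(d,t)=\max\Bigl\{\prod_{g=1}^t(1+d_g)\ :\ d_g\in\mathbb Z_{\ge0},\ \sum_{g} d_g\le d\Bigr\}.
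\]
For $t,L\ge1$ let $m(t,L)=\min\{d:\Phi(d,t)>L\}$ and $m'(t,L)=\min\{d:\Pi(d,t)>L\}$.
\end{definition}

Both $\Phi(d,t)$ and $\Pi(d,t)$ equal $d+1$ when $t=1$, and both equal $2^d$ when $t\ge d$.

\begin{definition}\label{def:theta}
Let $\lambda:[1,\infty)\to\mathbb R$ agree with $\ln$ at the integers and be linear between consecutive integers. For $\gamma\ge0$ and $0\le\delta<1$ put
\[
\rho=\frac{\gamma}{1-\delta},\qquad \theta=(1-\delta)\,\lambda(2+\rho).
\]
\end{definition}

The function $\lambda$ is increasing and concave, and $\lambda\le\ln$.

Entropy is denoted by $\Ent$ and uses natural logarithms. For a random vector $\zeta$ and subspaces $U\subseteq U'$, we put
\[
\Ent_\zeta(U,U')=\Ent(\zeta+U\mid\zeta+U')=\Ent(\zeta+U)-\Ent(\zeta+U'),
\]
where $\zeta+U$ is the random coset. This quantity is nonnegative and additive along chains of subspaces. For a set $Y$, we write $Y/U$ for the set of cosets of $U$ that meet $Y$.

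\section{Refined half-Singleton bounds}\label{sec:bounds}
In this section we show that a code of high rate contains a codeword whose blocks can be shifted by one position, independently of each other, without leaving the code. All of our impossibility results follow by choosing which shifts to combine.

For $x\in\F_q^{n+1}$ and $0\le p\le n$, let $\partial_px\in\F_q^n$ have $j$th entry $x_{j+1}-x_j$ if $j\le p$, and $0$ otherwise.

\begin{lemma}\label{lem:cube}
Let $m\ge1$ and let $\cC$ be an $[n,k]$ code with $(m+1)k\ge m(n+1)$. There exist $x\in\F_q^{n+1}$ and $0=p_0<p_1<\dots<p_m=n$ such that $(x_1,\dots,x_n)\in\cC$ and each $w_s=\partial_{p_s}x-\partial_{p_{s-1}}x$, $s\in[m]$, is a nonzero codeword.
\end{lemma}
\begin{proof}
We choose $p_1,\dots,p_m$ in turn. Given $p_1,\dots,p_{s-1}$ with $s\le m$, let $S_s$ be the space of all $x$ for which
\[
(x_1,\dots,x_n),\quad \partial_nx,\quad \partial_{p_1}x,\ \dots,\ \partial_{p_{s-1}}x
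\]
lie in $\cC$. Then $\dim S_s\ge n+1-(m+1)(n-k)\ge m+1$. The kernel of $\partial_n$ has dimension one, so $\dim\partial_nS_s\ge m$.

Let $J_s$ be the set of positions that occur as the last nonzero position of a vector of $\partial_nS_s$. By Gaussian elimination $|J_s|\ge m$, so we may define
\[
p_s=\min\bigl(J_s\setminus\{p_1,\dots,p_{s-1}\}\bigr).
\]
Since $J_1\supseteq J_2\supseteq\cdots$, we have $p_1<\dots<p_m$. Choose $x^{(s)}\in S_s$ such that the last nonzero position of $\partial_nx^{(s)}$ is $p_s$. For every $p\ge p_s$ we have $\partial_px^{(s)}=\partial_nx^{(s)}\in\cC$. Hence $x^{(s)}\in S_m$.

Now enlarge $p_m$ to $n$, and regard each $w_s$ as a linear map from $S_m$ to $\cC$. We have $w_s(x^{(s)})\ne0$, and $w_{s'}(x^{(s)})=0$ for $s'>s$. Start from $x=0$ and, for $s=m,m-1,\dots,1$, add $x^{(s)}$ to $x$ if $w_s(x)=0$. Step $s$ leaves $w_s(x)$ nonzero, and later steps do not change it.
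\end{proof}

We call $I_s=\{p_{s-1}+1,\dots,p_s\}$ the $s$th \emph{block}. For $z\in\F_q^m$, the codeword $c^z=(x_1,\dots,x_n)+\sum_sz_sw_s$ satisfies
\begin{equation}\label{eq:cz}
c^z_j=x_j+z_s(x_{j+1}-x_j)\qquad(j\in I_s).
\end{equation}
These codewords are distinct, because the $w_s$ are nonzero and have disjoint supports. If $z_s\in\{0,1\}$, then $c^z_j=x_{j+z_s}$ on $I_s$.

\begin{remark}\label{rem:puncture}
Suppose that $m\le n'\le n$ and $(m+1)k\ge m(n'+1)$. We can keep $n'$ coordinates on which $\cC$ has dimension $k'=\min\{k,n'\}$. In either case $(m+1)k'\ge m(n'+1)$, so Lemma~\ref{lem:cube} applies to the punctured code. A list in the punctured code lifts to a list in $\cC$ at the cost of $n-n'$ further deletions.
\end{remark}

\begin{theorem}\label{thm:bound}
Let $m\ge1$ and $1\le t\le n$, and let $\cC$ be an $[n,k]$ code over any finite field. If $(m+1)k\ge m(n-t+\min\{t,m\}+1)$, then
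\begin{enumerate}
\item some word is within edit distance $t$ of $\Phi(m,t)$ codewords;
\item some word is obtained from each of $\Pi(m,t)$ codewords by at most $t$ deletions.
\end{enumerate}
If $(m+1)k\ge m(n+1)$, then also
\begin{enumerate}\setcounter{enumi}{2}
\item some word is obtained from each of $\Pi(m,t)$ codewords by at most $t$ insertions.
\end{enumerate}
\end{theorem}
\begin{proof}
If $t>m$, then $\Phi(m,t)=\Phi(m,m)$ and $\Pi(m,t)=\Pi(m,m)$. Remark~\ref{rem:puncture} with $n'=n-t+m$ then reduces the first two claims to the case $t=m$, and the third reduces to that case directly. So assume $t\le m$ and apply Lemma~\ref{lem:cube}.

For the first claim, let $\sigma\in\{0,1\}$ have the parity of $t$ and put $y=(x_1,\dots,x_{n+\sigma})$. Given $z\in\{0,1\}^m$, set $z_0=0$ and $z_{m+1}=\sigma$. Both $c^z$ and $y$ list entries of $x$ in order. For $0\le s\le m$, the number of times $c^z$ lists entry $p_s+1$ exceeds the number of times $y$ does by $z_s-z_{s+1}$. Both words list every other entry once. Thus their edit distance is at most the size of $\{s:z_s\ne z_{s+1}\}$.

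As $z$ varies, this set runs over all subsets of $\{0,\dots,m\}$ whose size has the parity of $t$. The number of such subsets of size at most $t$ is
\[
\binom{m+1}{t}+\binom{m+1}{t-2}+\dots=\Phi(m,t).
\]

For the other claims, choose $d_1+\dots+d_t=m$ attaining $\Pi(m,t)$. Group the blocks into runs of $d_1,\dots,d_t$ consecutive blocks, ignoring empty runs. Suppose that the $g$th run covers positions $p+1,\dots,p'$. For each of the $1+d_g$ binary patterns $1\cdots10\cdots0$ on this run, one deletion turns the corresponding part of $c^z$ into $(x_{p+2},\dots,x_{p'})$. For each of the $1+d_g$ patterns $0\cdots01\cdots1$, one insertion turns it into $(x_{p+1},\dots,x_{p'+1})$. Choosing the patterns independently on the runs proves both claims.
\end{proof}

\begin{corollary}[Refined generalized half-Singleton bound]\label{cor:bound}
Let $\cC$ be an $[n,k]$ code over any finite field, and let $1\le t\le n$. If $\cC$ is $(t/n,L)$-list decodable, then \eqref{eq:new} holds with $m=m(t,L)$. If $\cC$ is $(0,t;L)$-list decodable, then \eqref{eq:new} holds with $m=m'(t,L)$. If $\cC$ is $(t,0;L)$-list decodable, then $k<\frac{m}{m+1}(n+1)$ with $m=m'(t,L)$.
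\end{corollary}
\begin{proof}
Otherwise Theorem~\ref{thm:bound} gives a list of more than $L$ codewords.
\end{proof}

\begin{remark}
For $t\ge2$ and $L\ge3$ we have $\Phi(L-1,t)\ge L+\binom{L-1}{2}>L$, so $m(t,L)<L$. For $t=1$ our bound reads $k<\frac{L}{L+1}(n+1)$. When $q\ge3$ and $k<n$, this allows $k$ to be at most one larger than \eqref{eq:vht} does. Some loss is needed to cover $q=2$: the binary $[2L-1,2L-2]$ codes of \cite[Remark 9]{vht} violate \eqref{eq:vht}, and they have the largest dimension that our bound permits.
\end{remark}

When insertions are plentiful, the scalars $z_s$ need not be restricted to $0$ and $1$. Each further value costs one insertion per position of the block.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge0$ and $0\le\delta<1$ with $\gamma+\delta>0$, and let $0<\eps<1-\delta$. Suppose that $q\ge2+\rho$ and that $n$ is sufficiently large in terms of $\gamma,\delta,\eps$. Every $(\gamma n,\delta n;L)$-list decodable linear code in $\F_q^n$ of rate at least $1-\delta-\eps$ has
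\[
L\ge\frac{2}{3(2+\rho)^2}\,e^{\theta/\eps}.
\]
\end{theorem}
\begin{proof}
Let $m\ge0$ be the largest integer with $m+1<(1-\delta)/\eps$. Then $m\ge(1-\delta)/\eps-2$ and $e^{\lambda(2+\rho)}\le2+\rho$, so it suffices to prove
\[
L\ge\tfrac23\,e^{m\lambda(2+\rho)}.
\]
This is clear for $m=0$, so let $m\ge1$. Note that $1-\delta-\eps>\frac{m}{m+1}(1-\delta)$. If $\gamma=0$, then Theorem~\ref{thm:bound} with $t=\lfloor\delta n\rfloor$ gives $L\ge2^m$ for large $n$, as required.

Suppose that $\gamma>0$. For large $n$, Remark~\ref{rem:puncture} lets us puncture to length $n'=n-\lfloor\delta n\rfloor$ and apply Lemma~\ref{lem:cube}. Let $u\ge0$ be the largest integer smaller than $\rho m$. Write $u=u_1+\dots+u_m$ with each $u_s\in\{\lfloor u/m\rfloor,\lceil u/m\rceil\}$, assigning the larger values to the shorter blocks. Then $\sum_su_s|I_s|\le un'/m$. Since $q\ge2+\lceil\rho\rceil$, we can choose sets $\Gamma_s\subseteq\F_q$ of size $2+u_s$ that contain $0$ and $1$.

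For $j\in I_s$, let $v_j$ be the word that lists the $u_s$ symbols $x_j+\alpha(x_{j+1}-x_j)$ with $\alpha\in\Gamma_s\setminus\{0,1\}$. To the block $I_s=\{p+1,\dots,p'\}$ associate the word
\[
x_{p+1}\,v_{p+1}\,x_{p+2}\,v_{p+2}\cdots x_{p'}\,v_{p'}\,x_{p'+1},
\]
and let $y$ be the concatenation of these $m$ words. By \eqref{eq:cz}, $c^z$ is a subsequence of $y$ for every $z\in\prod_s\Gamma_s$. The number of insertions is at most $m+un'/m$, which is at most $\gamma n$ for large $n$ because $u/m<\rho$. Therefore
\[
L\ge\prod_s(2+u_s)=e^{m\lambda(2+u/m)}\ge\tfrac23\,e^{m\lambda(2+\rho)}.
\]
The last step uses $\rho-u/m\le1/m$ and the fact that $\lambda$ has slope at most $\ln\frac32$ on $[2,\infty)$.
\end{proof}

\section{Optimal construction for a fixed number of errors}
In this section we match Corollary~\ref{cor:bound} for fixed $t$ and $L$. A first moment argument limits the rank of a list, but a set of small rank may still be large. We show that in a suitable code, the codewords of a list are separated by affine functions with values in $\{0,1\}$. The next lemma then counts them. Its first part uses the recursion familiar from the Sauer--Shelah lemma \cite{sauer}.

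\begin{lemma}\label{lem:count}
Let $X$ be a nonempty set of vectors of affine dimension at most $d$. Label the elements $c\in X$ by distinct integer sequences $(o_c(0),\dots,o_c(s))$ with a common first term. Suppose that for all $i$ and $a$, the indicator of $o_c(i)=a$ is the restriction to $X$ of an affine function of $c$.
\begin{enumerate}
\item If every sequence changes value at most $t$ times, then $|X|\le\Phi(d,t)$.
\item If every sequence is nondecreasing with values in $\{0,\dots,t\}$, then $|X|\le\Pi(d,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim we induct on $d$. We may assume $|X|\ge2$, so that $d,t\ge1$. Let $i$ be the first index at which the sequences are not all equal. Choose a value $a$ that occurs at index $i$ and differs from the common value at index $i-1$. The sets $X_1=\{c:o_c(i)=a\}$ and $X_0=X\setminus X_1$ are nonempty level sets of an affine function, so each has affine dimension at most $d-1$. The sequences of $X_1$, read from index $i$ onward, change at most $t-1$ times. Hence
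\[
|X|\le\Phi(d-1,t)+\Phi(d-1,t-1)=\Phi(d,t).
\]

For the second claim, let $u_g(c)=|\{i:o_c(i)<g\}|$ for $g\in[t]$. These $t$ numbers determine $c$. For $0\le i\le s$, the condition $u_g(c)\le i$ is equivalent to $o_c(i)\ge g$. Thus every level set of $u_g$ has an affine indicator.

If $u_1$ takes $1+d_1$ values on $X$, these indicators define an affine map that sends $X$ onto $1+d_1$ affinely independent points. Each level set of $u_1$ therefore has affine dimension at most $d-d_1$. Pass to the largest level set and repeat with $u_2,\dots,u_t$. We end with a single point, so $|X|\le\prod_g(1+d_g)$ with $\sum_gd_g\le d$.
\end{proof}

Fix $t$ and $L$, and put $\kappa=3(2t(L+1)+1)$. A word $w$ is \emph{recurrent} on an interval $I$ if there are $a_1,\dots,a_{2t}\in\F_q$ such that $w_j=\sum_{i=1}^{2t}a_iw_{j-i}$ whenever $\{j-2t,\dots,j\}\subseteq I$. This holds trivially if $w$ vanishes on $I$ or if $|I|\le2t$. We call $w$ \emph{simple} if $[n]$ splits into at most $\kappa$ intervals on each of which $w$ is recurrent. There are at most $n^\kappa q^{4t\kappa}$ simple words.

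\begin{lemma}\label{lem:structure}
Let $m\ge1$. Suppose that a linear code $\cC$ contains no nonzero simple word, and that no $m+1$ linearly independent codewords are within edit distance $t$ of a common word. If $\Phi(m-1,t)\le L$, then $\cC$ is $(t/n,L)$-list decodable. If $\Pi(m-1,t)\le L$, then $\cC$ is both $(0,t;L)$- and $(t,0;L)$-list decodable.
\end{lemma}
\begin{proof}
Let $X$ be a set of $L+1$ codewords within distance $t$ of a word $y$. Align each $c\in X$ with $y$ by a map $\pi_c$ with at most $t$ unmatched positions. The \emph{offset} $\pi_c(j)-j$ lies between $-t$ and $t$.

Cut $[n]$ between $j$ and $j+1$ unless each $\pi_c$ is defined at both positions and has equal offsets there. Each unmatched position causes at most two cuts, so we obtain at most $\kappa/3$ intervals. Call an interval a \emph{segment} if every $\pi_c$ is defined on it. The other intervals are single positions. On a segment $I$, each $c$ has a constant offset $o_c$, so that $c_j=y_{j+o_c}$ for $j\in I$. Call $I$ \emph{free} if, for every $a$, the indicator of $o_c=a$ is the restriction to $X$ of a linear function.

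Suppose that $I$ is not free. By linear duality there is a relation $\sum_{c\in X}\mu_cc=0$ for which the sums $b_a=\sum_{c:\,o_c=a}\mu_c$, $|a|\le t$, are not all zero. It gives
\[
\sum_ab_a\,y_{j+a}=0\qquad(j\in I).
\]
Let $a^*$ be the largest index with $b_{a^*}\ne0$, and let $I^\circ$ be $I$ with $2t$ positions removed from each end. If $\{j-2t,\dots,j\}\subseteq I^\circ$ and $c\in X$, then $j-a^*+o_c\in I$, and so
\[
\sum_{a=-t}^{a^*}b_a\,c_{j-a^*+a}=\sum_ab_a\,y_{j-a^*+o_c+a}=0 .
\]
This recurrence does not depend on $c$. Hence $I$ splits into at most three intervals on which every word in the span of $X$ is recurrent.

If two distinct elements of $X$ had equal offsets on all free segments, their difference would vanish on those segments and would be simple. This is excluded. So the elements of $X$ are distinguished by their offsets on the free segments, and in particular a free segment exists. Summing the indicators on that segment gives a linear function equal to $1$ on $X$. Therefore $X$ has affine dimension $\rk X-1\le m-1$.

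Label each $c$ by $0$ followed by its offsets on the free segments, from left to right. Each change in this sequence uses up an unmatched position, so there are at most $t$ changes. Lemma~\ref{lem:count} gives $L+1\le\Phi(m-1,t)$, which proves the first claim. If only insertions occur, the labels are nondecreasing with values in $\{0,\dots,t\}$. If only deletions occur, the same is true of their negatives. In both cases Lemma~\ref{lem:count} gives $L+1\le\Pi(m-1,t)$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Fix $t,L\ge1$ and let $m=m(t,L)$. For all sufficiently large $n$, depending only on $t$ and $L$, and for every prime power $q$, there is a $(t/n,L)$-list decodable $[n,k]$ code over $\F_q$ with
\[
k>\frac{m}{m+1}(n-t)-t\log_q(9n)-1 .
\]
With $m=m'(t,L)$ instead, the same dimension is attained by a code that is both $(0,t;L)$- and $(t,0;L)$-list decodable. For fixed $q,t,L$, these codes can be constructed deterministically and list decoded in time polynomial in $n$.
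\end{theorem}
\begin{proof}
Let $\cC$ be the kernel of a uniformly random $r\times n$ matrix $H$, where
\[
r=\Bigl\lceil\frac{n+mt}{m+1}+t\log_q(9n)\Bigr\rceil .
\]
Then $\cC$ has the stated dimension. By the minimality of $m$, it suffices to secure the two hypotheses of Lemma~\ref{lem:structure}.

Choose a length $N$ with $|N-n|\le t$, and $m+1$ alignments from $[n]$ to $[N]$ with at most $t$ unmatched positions each. For $n>t$ there are at most $(2t+1)(3n)^{t(m+1)}$ choices. Each choice defines a linear space $W$, consisting of the tuples $(c_0,\dots,c_m)$ that these maps align with a common word of length $N$. Let $b$ be the largest number of deletions among the alignments. The alignment attaining $b$ has $a=N-n+b$ insertions, and $a+b\le t$. Thus
\[
\dim W\le N+(m+1)b=n+a+mb\le n+mt .
\]

Let $\Xi$ count the pairs formed by such a choice and a linearly independent tuple of codewords in its space $W$, together with the nonzero simple codewords. A linearly independent $(m+1)$-tuple lies in $\cC$ with probability $q^{-(m+1)r}$, so
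\[
\mathbb E\,\Xi\le(2t+1)(3n)^{t(m+1)}q^{n+mt-(m+1)r}+n^\kappa q^{4t\kappa-r}
\le\frac{2t+1}{9^t}+n^\kappa2^{4t\kappa-r}<1
\]
for large $n$. Hence some $H$ has $\Xi=0$.

To find such an $H$, fix its entries one at a time, row by row, without increasing the conditional expectation of $\Xi$. We check that this expectation can be computed in polynomial time. There are polynomially many simple words, and they can be treated individually. There are also polynomially many spaces $W$. For a tuple in $W$ and $\alpha\in\F_q^{m+1}$, put $c_\alpha=\sum_i\alpha_ic_i$, and consider the conditions
\begin{enumerate}
\item $c_\alpha=0$;
\item $c_\alpha$ is orthogonal to all completed rows;
\item $c_\alpha$ vanishes on the columns not yet fixed in the current row;
\item $c_\alpha$ is orthogonal to the fixed part of the current row.
\end{enumerate}
Their truth values determine the contribution of the tuple. Indeed, the first decides linear independence and the second decides whether the completed rows annihilate the tuple. Each untouched row does so with probability $q^{-(m+1)}$. The current row does so with probability $0$ if some $\alpha$ satisfies the third condition but not the fourth. Otherwise it does so with probability $q^{-(m+1)}$ times the number of $\alpha$ satisfying the third condition.

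There are boundedly many conditions, and each defines a subspace of $W$. Inclusion--exclusion and Gaussian elimination therefore count the tuples with any given truth values in polynomial time. Finally, to decode, we test the polynomially many words of length $n$ within distance $t$ of the received word.
\end{proof}

\begin{corollary}
Fix $t,L\ge1$ and any finite field. As $n\to\infty$, the largest rate of a $(t/n,L)$-list decodable linear code tends to $\frac{m}{m+1}$ with $m=m(t,L)$. For $t$ deletions alone, or $t$ insertions alone, the same holds with $m=m'(t,L)$.
\end{corollary}
\begin{proof}
Combine Corollary~\ref{cor:bound} and Theorem~\ref{thm:fixed}.
\end{proof}

For instance, when $L=100$, the bound \eqref{eq:vht} allows rate $100/101$ for every fixed $t$. The optimal rates are as follows.
\[
\begin{array}{l|ccccccc}
t&1&2&3&4&5&6&\ge7\\\hline
\text{insertions and deletions}&100/101&14/15&9/10&8/9&7/8&7/8&7/8\\
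\text{one error type only}&100/101&19/20&12/13&9/10&8/9&8/9&7/8
\end{array}
\]

\section{Optimal list size for a constant fraction of errors}
In this section we match Theorem~\ref{thm:lower}. A list will be described by $n$ linear maps, one per coordinate, and by a set $Y$ that represents the symbols of the received word. We first bound lists in this abstract setting, and then show that a random linear code fits it.

Let $V$ and $Z$ be finite-dimensional spaces over $\F_q$, let $\phi_1,\dots,\phi_n:V\to Z$ be linear, and let $Y\subseteq Z$ have at most $N$ elements, where $N\ge1$. Let $M\in[n]$ and let $E>0$ be real. We assume that
\begin{equation}\label{eq:expand}
\dim\sum_{j=1}^n\phi_j(U)\ge(n-M+E)\dim U\qquad\text{for every subspace }U\subseteq V,
\end{equation}
and we put $B=(n+N)/E$.

\begin{definition}
A nonempty set $X\subseteq V\setminus\{0\}$ is \emph{admissible} if it has subsets $A_1,\dots,A_n$ such that $\phi_j(A_j)\subseteq Y$ for all $j$, and each element of $X$ lies in exactly $M$ of them. We write $p_j=|A_j|/|X|$, so that $\sum_jp_j=M$.
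\end{definition}

A nonempty subset $X'$ of an admissible set is admissible, with the subsets $A_j\cap X'$. We begin with a coarse bound, obtained by an induction on affine dimension as in \cite{srivastava}.

\begin{lemma}\label{lem:rank}
If $X$ is admissible and $d=\rk X$, then
\[
\sum_j\rk A_j\le(M-E)d+N,\qquad d\le B,\qquad \ln|X|\le\sqrt{8Bd}.
\]
\end{lemma}
\begin{proof}
Let $U$ be the span of $X$. The space $\sum_j\phi_j(U)$ lies in the span of $Y$ and $\sum_j(d-\rk A_j)$ further vectors, so \eqref{eq:expand} gives the first inequality. Counting the incidences of a basis contained in $X$ gives $\sum_j\rk A_j\ge Md$. Hence $d\le N/E\le B$.

Put $F(i)=(2B)^i/i!$, and note that $F(i)\ge2F(i-1)$ for $1\le i\le B$. We show by induction on $i$ that an admissible set $X$ of affine dimension $i$ has at most $F(i)$ elements. The case $i=0$ is clear. Otherwise, let $U$ now be the span of the differences of $X$, and put
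\[
Z_j=\phi_1(U)+\dots+\phi_j(U),\qquad g_j=\dim(Z_j/Z_{j-1}),\qquad\nu_j=|Y/Z_{j-1}|-|Y/Z_j|,
\]
with $Z_0=0$. Then $g_j\le i$ and $\sum_j\nu_j\le N$. By \eqref{eq:expand}, every $x\in X$ satisfies $\sum_{j:\,x\in A_j}g_j\ge Ei$.

The fibers of the map $x\mapsto\phi_j(x)+Z_{j-1}$ on $X$ have affine dimension at most $i-g_j$. On $A_j$, its values are cosets that meet $Y$ and lie in a single coset of $Z_j$, so there are at most $1+\nu_j$ of them. Using $gF(i-g)\le F(i-1)$ for $1\le g\le i$, we obtain
\[
Ei|X|\le\sum_jg_j|A_j|\le\sum_{j:\,g_j\ge1}g_j(1+\nu_j)F(i-g_j)\le(n+N)F(i-1).
\]
Thus $|X|\le F(i)$, which completes the induction. Finally, $\ln F(d)\le d(1+\ln(2B/d))\le\sqrt{8Bd}$, since $1+\ln x\le2\sqrt x$.
\end{proof}

To obtain the exact exponent, we must share the $N$ received symbols among the coordinates without counting any symbol twice. A chain of subspaces arranges $Y$ into a tree, and we give each coordinate the branchings at its own levels.

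\begin{lemma}\label{lem:tree}
Let $W_0\subseteq\dots\subseteq W_D$ be subspaces of $Z$, let $P\subseteq[D]$, and put
\[
\nu_P(Y)=\sum_{i\in P}\bigl(|Y/W_{i-1}|-|Y/W_i|\bigr).
\]
Every random vector $\zeta$ with values in $Y$ satisfies $\sum_{i\in P}\Ent_\zeta(W_{i-1},W_i)\le\ln(1+\nu_P(Y))$.
\end{lemma}
\begin{proof}
We induct on $D$; the case $D=0$ is trivial. Conditioning on $\zeta+W_D$ writes the left side as an average, and restricting $Y$ to a coset of $W_D$ does not increase $\nu_P$. So we may assume that $Y$ lies in one coset of $W_D$.

Split $Y$ into nonempty parts $Y_1,\dots,Y_g$ according to the cosets of $W_{D-1}$. Put $a_u=\Pr[\zeta\in Y_u]$ and $\mu_u=\nu_{P\setminus\{D\}}(Y_u)$. By induction, the terms with $i<D$ sum to at most $\sum_ua_u\ln(1+\mu_u)$. If $D\notin P$, then $\nu_P(Y)=\sum_u\mu_u$ and we are done. If $D\in P$, then $1+\nu_P(Y)=\sum_u(1+\mu_u)$, and by Jensen's inequality the whole sum is at most
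\[
\sum_{u:\,a_u>0}a_u\ln\frac{1+\mu_u}{a_u}\le\ln\sum_u(1+\mu_u).\qedhere
\]
\end{proof}

The next proof chooses the chain by a greedy rule of Harder--Narasimhan type. We use the convention $0\ln(1/0)=0$.

\begin{lemma}\label{lem:entropy}
Every admissible set $X$ satisfies
\[
E\ln|X|\le M\lambda\Bigl(1+\frac NM\Bigr)+\sum_jp_j\ln\frac1{p_j}.
\]
\end{lemma}
\begin{proof}
Let $\xi$ be uniform on $X$. Put $U_0=0$ and, as long as $U_{s-1}\ne V$, choose $U_s\supsetneq U_{s-1}$ to maximize
\[
\alpha_s=\frac{\Ent_\xi(U_{s-1},U_s)}{\dim(U_s/U_{s-1})}.
\]
Suppose the process ends at $U_\ell=V$, and set $\alpha_{\ell+1}=0$. Maximality gives $\alpha_1\ge\dots\ge\alpha_\ell\ge0$. It also gives $\Ent_\xi(U_{s-1},K)\le\alpha_s\dim(K/U_{s-1})$ for every subspace $K\supseteq U_{s-1}$.

For $s\in[\ell]$ define
\[
Z_s=\sum_{j=1}^n\phi_j(U_s),\qquad Z_{s,j}=Z_{s-1}+\sum_{i=1}^j\phi_i(U_s),\qquad K_{s,j}=U_s\cap\phi_j^{-1}(Z_{s,j-1}),
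\]
with $Z_0=0$. The spaces $Z_{s,j}$ form a chain in the lexicographic order of $(s,j)$, and $Z_{s,n}=Z_{s+1,0}$ for $s<\ell$. Moreover $U_{s-1}\subseteq K_{s,j}$, and $\phi_j$ induces an isomorphism from $U_s/K_{s,j}$ to $Z_{s,j}/Z_{s,j-1}$. For a random vector $\xi'$ in $V$, put
\[
G_j(\xi')=\sum_s\Ent_{\xi'}(U_{s-1},K_{s,j})=\Ent(\xi')-\sum_s\Ent_{\xi'}(K_{s,j},U_s).
\]
We estimate $\sum_jG_j(\xi)$ from both sides. Summation by parts and \eqref{eq:expand} give
\begin{align}
\sum_jG_j(\xi)&\le\sum_s\alpha_s\bigl(n\dim(U_s/U_{s-1})-\dim(Z_s/Z_{s-1})\bigr)\notag\\
&=\sum_s(\alpha_s-\alpha_{s+1})(n\dim U_s-\dim Z_s)\notag\\
&\le(M-E)\sum_s(\alpha_s-\alpha_{s+1})\dim U_s=(M-E)\ln|X|.\label{eq:Gupper}
\end{align}

For the other side, suppose $A_j\ne\emptyset$ and let $\xi_j$ be uniform on $A_j$. The quantity $G_j$ is a sum of conditional entropies. Conditioning further on whether $\xi\in A_j$ therefore gives $G_j(\xi)\ge p_jG_j(\xi_j)$.

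The vector $\zeta=\phi_j(\xi_j)$ takes values in $Y$. Given $\xi_j+U_s$, the cosets $\xi_j+K_{s,j}$ and $\zeta+Z_{s,j-1}$ determine each other. Also, $\xi_j+U_s$ determines $\zeta+Z_{s,j}$. Hence
\[
\Ent_{\xi_j}(K_{s,j},U_s)=\Ent(\zeta+Z_{s,j-1}\mid\xi_j+U_s)\le\Ent_\zeta(Z_{s,j-1},Z_{s,j}).
\]
By Lemma~\ref{lem:tree}, the sum of these terms over $s$ is at most $\ln(1+\nu_j)$, where
\[
\nu_j=\sum_s\bigl(|Y/Z_{s,j-1}|-|Y/Z_{s,j}|\bigr).
\]
We conclude that
\[
G_j(\xi)\ge p_j\ln|X|-p_j\ln\frac1{p_j}-p_j\ln(1+\nu_j),
\]
and this also holds when $A_j=\emptyset$.

The $\nu_j$ are nonnegative integers. Their sum telescopes along the chain, so it is at most $N$. As $\lambda$ is concave and increasing and $p_j\le1$,
\[
\sum_jp_j\ln(1+\nu_j)=\sum_jp_j\lambda(1+\nu_j)\le M\lambda(1+N/M).
\]
Summing the lower bounds on $G_j(\xi)$ and comparing with \eqref{eq:Gupper} proves the lemma.
\end{proof}

The last term of Lemma~\ref{lem:entropy} can be as large as the main term. We control it by passing to a subset that is not concentrated in any subspace of much smaller dimension.

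\begin{lemma}\label{lem:core}
Put $h_0=\frac ME\lambda(1+\frac NM)$ and $\beta=B/h_0$. Every admissible set $X$ satisfies
\[
\ln|X|\le h_0+128\beta^2 .
\]
\end{lemma}
\begin{proof}
Note that $\beta\ge1$, since $\lambda(1+x)\le x$. Choose a nonempty $X'\subseteq X$ that maximizes $|X'|/(\rk X')^2$, and put $d=\rk X'$ and $h=\ln|X'|$. Since $\rk X\le B$,
\begin{equation}\label{eq:back}
\ln|X|\le h+2\ln(B/d).
\end{equation}
Let $A_j$ and $p_j$ now refer to $X'$. Maximality gives
\[
\rk A_j\ge d\sqrt{p_j}\ge d\Bigl(p_j+\frac12p_j\ln\frac1{p_j}\Bigr).
\]
Summing over $j$ and using the first inequality of Lemma~\ref{lem:rank}, we get $\sum_jp_j\ln(1/p_j)\le2N/d$. Lemma~\ref{lem:entropy} then gives $h\le h_0+2B/d$, and \eqref{eq:back} gives
\[
\ln|X|\le h_0+4B/d .
\]
If $h\ge h_0/2$, then $h_0^2/4\le8Bd$ by Lemma~\ref{lem:rank}. Thus $B/d\le32\beta^2$ and the claim follows. If $h<h_0/2$, then \eqref{eq:back} gives
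\[
\ln|X|\le h_0/2+2\ln h_0+2\ln\beta\le h_0+1+2\ln\beta\le h_0+128\beta^2 ,
\]
where we used $2\ln x\le x/2+1$.
\end{proof}

\begin{theorem}\label{thm:random}
Let $\gamma\ge0$, $0\le\delta<1$ and $0<\eps<1-\delta$. Put
\[
A=\exp\Bigl(1+\theta+128\Bigl(\frac{2+\gamma}{\theta}\Bigr)^2\Bigr),\qquad L=\bigl\lceil Ae^{\theta/\eps}\bigr\rceil ,
\]
and suppose that $\log_2q\ge8((2+\gamma)L+1)/\eps^2$. Let $k=\lceil(1-\delta-\eps)n\rceil$, and let $\cC$ be the kernel of a uniformly random $(n-k)\times n$ matrix over $\F_q$. For all sufficiently large $n$, the code $\cC$ is $(\gamma n,\delta n;L)$-list decodable with probability at least $1-L2^{-n}$.
\end{theorem}
\begin{proof}
Put
\[
M=n-\lfloor\delta n\rfloor,\qquad N=M+\lfloor\gamma n\rfloor,\qquad\eta=\eps^2/4,\qquad E=M-k-\eta n .
\]
A received word of length $N'$ has a common subsequence of length at least $\max\{M,N'-\lfloor\gamma n\rfloor\}$ with each codeword in its list. After the word is padded or truncated to length $N$, a common subsequence of length $M$ remains. Since at most one codeword is zero, it suffices to show that no $y\in\F_q^N$ has a common subsequence of length $M$ with each of $L$ nonzero codewords.

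A \emph{pattern} consists of a space $V=\F_q^d$ with $d\le L$, a spanning set $X\subseteq V\setminus\{0\}$ of size $L$, and for each $v\in X$ an alignment $\pi_v$ from $[n]$ to $[N]$ whose domain has size $M$. Its \emph{solutions} are the pairs $(f,y)$, with $f:V\to\F_q^n$ linear and $y\in\F_q^N$, such that $\pi_v$ aligns $f(v)$ with $y$ for all $v\in X$. They form a linear space $\mathcal S$.

Let $Z$ be the dual space of $\mathcal S$. Let $\phi_j(v)\in Z$ be the functional $(f,y)\mapsto f(v)_j$, and let $Y\subseteq Z$ consist of the functionals $(f,y)\mapsto y_i$ for $i\in[N]$. Each $\phi_j$ is linear. If $A_j$ is the set of $v$ for which $\pi_v(j)$ is defined, then $\phi_j(A_j)\subseteq Y$, and each $v$ lies in exactly $M$ of these sets.

For a subspace $U\subseteq V$, the restrictions $f|_U$ of solutions form a space of dimension $\dim\sum_j\phi_j(U)$. Call $U$ \emph{deficient} if it violates \eqref{eq:expand}, that is, if this dimension is less than $(n-k-\eta n)\dim U$. A fixed injective linear map from $U$ to $\F_q^n$ has its image in $\cC$ with probability $q^{-(n-k)\dim U}$. So for a deficient $U$, the probability that some solution maps $U$ injectively into $\cC$ is at most $q^{-\eta n}$.

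There are at most $Lq^{2L^2}2^{(n+N)L}$ choices of a pattern and a subspace, and $n+N\le(2+\gamma)n$. For $n\ge4L^2/\eta$, the probability that any of these events occurs is at most
\[
L\bigl(2^{(2+\gamma)L}q^{-\eta/2}\bigr)^n\le L2^{-n}.
\]
Suppose that none occurs, and that some $y$ has a common subsequence of length $M$ with each of $L$ nonzero codewords. Choosing a basis of their span gives a pattern and a solution $(f,y)$ in which $f$ maps $V$ injectively into $\cC$. This pattern has no deficient subspace. Hence \eqref{eq:expand} holds and $X$ is admissible.

For $n\ge4/\eps^2$ we have $E\ge\eps(1-\eps/2)n>0$, so $n/E\le1/\eps+1$. As $n\to\infty$,
\[
\frac Mn\lambda\Bigl(1+\frac NM\Bigr)\to\theta,\qquad\beta\to\frac{2+\gamma-\delta}{\theta}.
\]
Lemma~\ref{lem:core} now gives
\[
\ln L\le\frac\theta\eps+\theta+128\Bigl(\frac{2+\gamma}{\theta}\Bigr)^2+o(1),
\]
which contradicts the choice of $L$ for large $n$.
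\end{proof}

Let $R(\gamma,\delta,L)$ denote the largest rate of a $(\gamma n,\delta n;L)$-list decodable linear code in $\F_q^n$, after taking the upper limit first as $n\to\infty$ and then as $q\to\infty$.

\begin{corollary}[Asymptotic bound for insertions and deletions]
For fixed $\gamma\ge0$ and $0\le\delta<1$ with $\gamma+\delta>0$,
\[
R(\gamma,\delta,L)=1-\delta-\frac{(1-\delta)\,\lambda\bigl(2+\frac{\gamma}{1-\delta}\bigr)}{\ln L+O_{\gamma,\delta}(1)}\qquad(L\to\infty).
\]
\end{corollary}
\begin{proof}
Solve for $\eps$ in Theorems~\ref{thm:lower} and~\ref{thm:random}. In both, the factor multiplying $e^{\theta/\eps}$ depends only on $\gamma$ and $\delta$.
\end{proof}

\section{Conclusion}
We found the optimal asymptotic rate of linear codes for every fixed number of insdel errors, every fixed list size and every finite field. For constant fractions of insertions and deletions, we found the optimal list size over large fields up to a factor independent of the gap to capacity. The first result leaves an additive gap of $O(\log n)$ in the dimension. The second uses random codes over fields of size doubly exponential in $1/\eps$, and it does not give the exact rate for an individual $L$. Explicit and efficiently decodable codes with list size $O(e^{\theta/\eps})$ over smaller fields are a natural next goal.

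\end{document}
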